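# The Value of Verification for Task Allocation on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester allocates $m$ tasks among $n$ risk-neutral workers who can be reached only through each other's invitations. Execution quality is random but can be verified afterwards. We ask how much of the optimal expected welfare a randomized mechanism can guarantee if it is incentive compatible and individually rational in expectation and avoids a deficit. When each worker's surplus is subadditive, we give an $O(\log(nm))$-approximation that never runs a deficit. Our main result assumes in addition that every cost is at most a fixed fraction $\rho\in(0,1)$ of the corresponding expected quality, and requires budget balance only in expectation under truthful reports. Rare verified executions then improve the ratio to $O(\log m+\log^* n)$. We prove a lower bound of $\Omega(\log^* n)$, so the optimal ratio in this setting is $\Theta(\log^* n)$ for every fixed number of tasks. If the budget must also balance under false reports, the ratio is $\Omega(\log n/\log\log n)$ even with such costs.

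## 1 Introduction

A requester with work to outsource often knows only a few of the people who could do it. Her contacts know others, but a worker who passes the task on creates competition for herself. Zhang, Zhang and Zhao [2022] studied this problem for one task, where each worker privately knows her cost and the distribution of her quality. Their PEV-based Diffusion Mechanism uses post-execution verification to make truthful reports and full invitation a dominant strategy, without a deficit. They also showed that these properties exclude efficiency.

Two questions remain. The first is how close the requester can come to the best allocation in the network. The PEV-based mechanism has no worst-case guarantee, since on a path it can hire the first worker however good the later ones are. The second, raised by its authors, is how to allocate several tasks with combinatorial qualities or dependencies.

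We address both when the combinatorial effects lie within each worker's bundle. Our *Commission Mechanism* offers each worker a choice between working at posted prices and taking cash for her referrals. Cash is expensive, because workers who cannot do the tasks take it too. Our *Audit Mechanism* instead compensates most referrers by hiring them with a small probability and paying a large multiple of their verified quality. This is worthless to a worker with no ability. Only a thin set of referrers still needs cash, and this leads to the iterated logarithm $\log^* n$.

The table gives the bounds on the ratio of optimal to achieved welfare, for subadditive surpluses and fixed $\rho\in(0,1)$.

| Costs | No expected deficit under | Upper bound | Lower bound (one task) |
|---|---|---|---|
| arbitrary, or at most $\rho\,\times$ quality | all reports | $O(\log(nm))$ | $\Omega(\log n/\log\log n)$ |
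| at most $\rho\,\times$ quality | truthful reports | $O(\log m+\log^* n)$ | $\Omega(\log^* n)$ |

Both upper bounds extend, at an extra factor $k$, to arbitrary complementarities when a worker can take at most $k$ tasks. Under the Audit Mechanism the requester also keeps at least a quarter of the expected welfare.

### 1.1 Related Work

Diffusion auctions and critical agents were introduced by Li et al. [2017]. Li, Hao and Zhao [2020] characterized their incentives through monotonicity in invitations, a principle that we also use. Deterministic deficit-free diffusion auctions have no efficiency guarantee [Zhang, Zhao and Chen, 2020]. The closest positive result is the randomized mechanism of Zhang et al. [2026], whose welfare guarantee is for values in $[0,1]$ and includes an additive loss. Li et al. [2024] construct truthful, deficit-free combinatorial diffusion auctions. We know of no published worst-case ratio of logarithmic order against the optimum of the whole network.

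Verification goes back to Nisan and Ronen [2001], and to Porter et al. [2008] for uncertain execution. Several of our tools are borrowed:

- Exponentially rising prices and overselling come from Bartal et al. [2003] and Krysta and Vöcking [2012].
- Evaluating a bundle through a fixed rounding lottery comes from Dobzinski et al. [2010].
- Ordering agents by distance is used by Kawasaki et al. [2020].
- Contingent payments [Hansen, 1985] and rare audits with large rewards [Border and Sobel, 1987] are classical.

What we add is a way to pay for invitations with these tools, and the lower bounds.

Section 2 gives the model. Section 3 presents the mechanisms and the lower bounds, and Section 4 concludes. Deferred proofs are in the Appendix.

## 2 The Model

The network consists of a requester $s$ and agents $N=\{1,\dots,n\}$, where $n\ge3$ is public. Node $i$ has neighbour set $r_i$. There are $m$ tasks.

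If agent $i$ executes an admissible bundle $S$, she incurs a cost $c_i(S)\ge0$ and delivers a quality $q_i\ge0$. The quality is drawn independently from her *probability of quality* (PoQ) $f_{i,S}$, whose mean is $\mu_i(S)$. The empty bundle has zero cost and quality. Her *surplus* is $v_i(S)=\mu_i(S)-c_i(S)$, and her private type is $\theta_i=(f_i,c_i,r_i)$. We consider two domains.

- **Complement-free.** All bundles are admissible, and $v_i(S\cup S')\le v_i(S)+v_i(S')$ for disjoint $S,S'$. Put $\gamma=1$.
- **$k$-bounded.** The admissible bundles are those of size at most $k$, with arbitrary PoQs and costs. Put $\gamma=k$.

For $m=1$ both are the setting of Zhang, Zhang and Zhao [2022]. Costs are **$\rho$-bounded** if $c_i(S)\le\rho\mu_i(S)$ for all $i$ and $S$.

A report is a type $\theta_i'$ from the domain under consideration, with $r_i'\subseteq r_i$. The *participants* are the agents reachable from $s$ along $r_s$ and the reported invitations.

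**Definition 1 (Mechanism).** A randomized verified contract mechanism sees only the participants' reports and assigns them disjoint admissible bundles. It then observes the qualities and gives each participant a payoff $p_i\in\mathbb R$. Other agents receive nothing.

An agent's utility is her payoff minus her cost. The requester's utility is $\sum_i(q_i-p_i)$. Expectations are over the mechanism's coins and the qualities, and are assumed finite.

**Definition 2 (Incentives).** A mechanism is *incentive compatible* (IC) if the truthful report maximizes each agent's expected utility, whatever the others' types and reports. It is *individually rational* (IR) if this truthful expected utility is always non-negative.

**Definition 3 (Budget Balance).** A mechanism is *weakly budget balanced* (WBB) if the requester's expected utility is non-negative under truthful reports. It is *robustly WBB* if this holds for all types and all reports.

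The definition used by Zhang, Zhang and Zhao is the robust one.

**Definition 4 (Ratio).** Let $\mathrm{OPT}$ be the maximum of $\sum_i v_i(S_i)$ over assignments of disjoint admissible bundles to agents connected to $s$. A mechanism has *ratio* $R\ge1$ if its expected total surplus under truthful reports is at least $\mathrm{OPT}/R$, for every network and type profile.

We write $y^+=\max\{y,0\}$, and an empty maximum is $0$. Logarithms have base $2$, and $\log^* n$ is the number of applications of $\log$ needed to bring $n$ to at most $1$.

## 3 The Mechanisms

We first describe the components common to both mechanisms. We then treat arbitrary costs, and finally $\rho$-bounded costs. All quantities used by a mechanism are computed from reports.

### 3.1 Prices and Overbooking

Both mechanisms *book* bundles for agents so that each task is booked at most $K$ times, for a fixed integer $K$. A lottery then resolves the conflicts.

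- In the complement-free domain, the holders of each task get distinct numbers in $\{1,\dots,K\}$. One number is drawn uniformly and independently for each task, and its holder, if any, receives the task.
- In the $k$-bounded domain, a booked bundle meets at most $k(K-1)$ others. We colour the bundles greedily with $kK$ colours, so that bundles of one colour are disjoint, and execute a uniformly random colour.

In either case, the distribution of the bundle that an agent executes depends only on her own booking $S$. Let $\tilde\mu_i(S)$, $\tilde c_i(S)$ and $\tilde v_i(S)$ be her resulting expected quality, cost and surplus. Then

$$\tilde v_i(S)\ge v_i(S)/(\gamma K).\tag{1}$$

For the second lottery this is an equality. For the first, colour the tasks of $S$ independently with $K$ colours and apply subadditivity. Each colour class is distributed as the executed bundle.

**Definition 5 (Critical Agents).** Participant $i$ is *critical* for participant $j$ if every reported path from $s$ to $j$ contains $i$. Let $T_i$ be the set of participants for whom $i$ is critical, including $i$.

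The critical agents of $j$ form a sequence with strictly decreasing sets $T_i$. Order all participants by distance from $s$, breaking ties by index. Each mechanism gives every participant a *height* $h_i\ge0$ that depends only on her reported PoQs and costs. Define

$$H=\max_j h_j,\qquad H_i=\max_{j\ne i}h_j,\qquad w_i=\max_{j\notin T_i}h_j,\qquad A_i=\max_{j\text{ before }i}h_j,$$

where $j$ ranges over participants. Then $A_i\le w_i\le H_i\le H$. An agent of height $H$ is a *top agent*. If $w_i<H$, then $i$ is critical for every top agent.

In this order, each participant *claims* a possibly empty bundle $C_i$. Her price for task $\tau$ is

$$P_i(\tau)=\max\{A_i/(8m),\ 2P_j(\tau)\},$$

where $j$ is the last earlier claimant of $\tau$. The second term is omitted if there is none. Bundle prices are additive, and claims will always satisfy $P_i(C_i)\le h_i$. A claim raises later prices whether or not it is booked.

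Agent $i$'s report affects neither the set of agents reachable without her nor the ordered list of agents before her. Each claim will depend only on the claimant's PoQs, costs, prices and own coin. Consequently,

$$w_i,\ A_i\text{ and }P_i\text{ do not depend on }\theta_i'.\tag{2}$$

The following lemma is proved in Appendix A.1.

**Lemma 1.** *For every realization of the claims:*

*(a) $P_i(\tau)\le2A_i$.*

*(b) For disjoint bundles $O_i$ and any $\delta>0$,*
$$\sum_iP_i(O_i)\le H/8+4m\delta H+2\sum_{i:A_i\ge\delta H}P_i(C_i).$$

*(c) For $0<y\le z$, each task is claimed by at most $6+\log(mz/y)$ agents with $A_i+h_i\ge y$ and $h_i\le z$.*

*(d) The agents with $C_i\neq\emptyset$ and $h_i\le z$ have total height at most $34m^2z$.*

### 3.2 Without a Cost Bound

Here $h_i=\max_S\tilde v_i(S)$. Let $g$ be the minimum of $w_j$ over top agents $j$. Let $g_i$ be the value of $g$ when $h_i$ is replaced by $0$. Set

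$$\delta=\frac1{16m},\qquad \eta=\frac{\delta}{8mn},\qquad K=14+2\lceil\log(m/\eta)\rceil.$$

> **Commission Mechanism**
>
> Input: the participants' reports.
>
> 1. In order, compute $U_i=\max_S\{\tilde v_i(S)-P_i(S)\}$. Agent $i$ claims a maximizer $C_i$, with $C_i=\emptyset$ if $U_i=0$.
> 2. Compute $e_i=(\delta w_i-A_i)^+$ and $e_i'=(\max\{\delta w_i,\eta g_i\}-A_i)^+$.
> 3. If $U_i\ge e_i'$, agent $i$ *works* and $C_i$ is booked.
> 4. Run the lottery and observe the qualities.
> 5. Pay $q_i-P_i(C_i)-e_i$ to each working agent. Pay the commission $e_i'-e_i$ to every other participant.
>
> Output: the allocation and the payoffs.

Intuitively, the commission buys out agents who are much weaker than those they have invited. It is tied to $g$ rather than $H$ because an unrivalled top agent may pay nothing. The properties of $g$ that we need are proved in Appendix A.2.

**Lemma 2.** *Let $j$ be a top agent with $w_j=g$, and let $Z=\{i\ne j:w_i<H\}$.*

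*(a) $g_i$ does not decrease when $i$ invites more neighbours.*

*(b) If $h_i<H$, then $g_i\le g$.*

*(c) If $i,i'\in Z$ are distinct, then $g_i\ge h_{i'}$.*

**Theorem 1.** *On either domain, the Commission Mechanism is feasible, IR and IC, and has ratio $4\gamma K=O(\gamma\log(nm))$. The requester's utility is non-negative for all reports and all realizations.*

*Proof.* **Individual Rationality and Incentive Compatibility.** Fix $r_i'$. By (2) and the definition of $g_i$, the rest of $i$'s report only selects an option from a fixed menu. The truthful report selects the best option, which is worth $\max\{U_i,e_i'\}-e_i\ge0$. By Lemma 2(a), this is largest when she invites everyone.

If $H=0$, nothing is claimed or paid and the remaining assertions are immediate. Assume $H>0$.

**Feasibility.** Take $j$ and $Z$ as in Lemma 2. Since $U_i\le h_i$, every working agent has $A_i+h_i\ge\max\{\delta w_i,\eta g_i\}$. By Lemma 1(c), those with $w_i=H$ book a given task at most $6+\log(m/\delta)$ times.

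If $Z$ is non-empty, let $i'$ be a highest agent in it. Its other working agents have $A_i+h_i\ge\eta h_{i'}$ and $h_i\le h_{i'}$. They book the task at most $6+\log(m/\eta)$ times, and not at all if $h_{i'}=0$. Adding $j$ and $i'$ gives at most $K$ bookings.

**Budget Balance.** The qualities cancel, so the requester's utility is the total charge minus the commissions.

Every top agent $i$ works. Indeed, if $e_i'>0$, then $A_i<\delta H$, and Lemma 1(a) gives $U_i\ge H-2m\delta H\ge\delta H\ge e_i'$. By Lemma 2(b), the commissions therefore total at most $n\eta g=\delta g/(8m)$.

If $C_j\ne\emptyset$, agent $j$ is charged at least $A_j/(8m)+(\delta g-A_j)^+\ge\delta g/(8m)$. Otherwise $U_j=0$, so some task costs her at least $H/m>A_j/(8m)$. An earlier agent $i$ then claimed it at a price of at least $H/(2m)$. Lemma 1(a) gives $A_i\ge H/(4m)\ge\delta H$, so $i$ works and pays this price. In both cases the commissions are covered.

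**Ratio.** Let disjoint bundles $O_i$ maximize $V=\sum_i\tilde v_i(O_i)$. Then $V\ge H$, and $V\ge\mathrm{OPT}/(\gamma K)$ by (1).

We have $\tilde v_i(O_i)\le U_i+P_i(O_i)$, and at most $m$ of these bundles are non-empty. An agent who does not work has $U_i<\delta H$ and $A_i<\delta H$. Lemma 1(b) gives

$$V\le \frac H8+5m\delta H+\sum_{i\text{ works}}\bigl(U_i+2P_i(C_i)\bigr)\le\frac V2+2\sum_{i\text{ works}}\tilde v_i(C_i).$$

The last sum is the expected welfare, so the welfare is at least $V/4$. ∎

**The Limit of Robust Budget Balance.** Like the PEV-based mechanism, the Commission Mechanism pays a worker her quality minus a charge. This protects the requester against false reports, but that protection has a price. The proof is in Appendix A.5.

**Proposition 1.** *Fix $\rho\in(0,1)$. Every IR, IC and robustly WBB mechanism has ratio $\Omega(\log n/\log\log n)$, even for one task, qualities in $\{0,1\}$ and $\rho$-bounded costs.*

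### 3.3 With a Cost Bound

Now let costs be $\rho$-bounded, so that $\tilde c_i\le\rho\tilde\mu_i$. We use the heights $h_i=\max_S\tilde\mu_i(S)$ and the parameters

$$a=\Bigl\lceil\frac4{1-\rho}\Bigr\rceil,\qquad\kappa=2^{-a-1},\qquad L=2a4^a,\qquad\beta=\frac{\kappa(1-\rho)}{2L},$$

$$\delta=\frac\beta{144m^2},\qquad B=4+\log\frac1\delta,\qquad K=12+\Bigl\lceil\log\frac{mB^2}\delta\Bigr\rceil+\log^*n.$$

An audited agent almost never incurs her cost. Under ordinary posted prices, many agents who are unwilling to work could therefore profit from an audit. We avoid this with contracts whose value changes by only a constant factor when the cost is removed.

A *contract* is a pair $(S,t)$ with $t\in[0,1]$. If it is booked, it pays

$$\Bigl(1+\frac1a\Bigr)\frac{q_i-P_i(S)}t-q_i.\tag{3}$$

A contract with $t=0$ is never booked. If the booking probability is $t^{a+1}$, the expected payment is

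$$\varphi_i(S,t)=\Bigl(1+\frac1a\Bigr)t^a\bigl(\tilde\mu_i(S)-P_i(S)\bigr)-t^{a+1}\tilde\mu_i(S).$$

An *audit* books the contract with probability $\kappa t^{a+1}/n$ and then pays $n$ times (3). The best contract and the best audit are worth

$$U_i=\max_{S,t}\bigl\{\varphi_i(S,t)-t^{a+1}\tilde c_i(S)\bigr\},\qquad \hat U_i=\kappa\max_{S,t}\bigl\{\varphi_i(S,t)-t^{a+1}\tilde c_i(S)/n\bigr\}.$$

When a maximum is $0$, we select $(\emptyset,0)$. Let $(S_i,t_i)$ attain $U_i$, and put $x_i=t_i^{a+1}$.

**Definition 6 (Modes).** A participant $j\ne i$ is *rich for $i$* if $h_j>2w_i$. Agent $i$ is in

- *mode 0* if nobody is rich for her;
- *mode 1* if somebody is, and one agent of $T_i\setminus\{i\}$ is critical for everybody who is rich for her;
- *mode 2* otherwise.

Put $\sigma_i=\min\{n,\ 3+\log(H_i/w_i)\}$, with $\sigma_i=n$ if $w_i=0$.

> **Audit Mechanism**
>
> Input: the participants' reports.
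>
> 1. In order, compute $U_i,\hat U_i,S_i,t_i$. Using a fresh coin, let $C_i=S_i$ with probability $x_i$, and $C_i=\emptyset$ otherwise.
> 2. Agent $i$ *works* if the first of her two values below is at least the second.
>    - Mode 0: $\ \kappa U_i-(\delta w_i-A_i)^+\ $ and $\ 0$.
>    - Mode 1: $\ U_i-(\delta H_i-A_i)^+\ $ and $\ \hat U_i$.
>    - Mode 2: $\ U_i\ $ and $\ (\delta H_i/\sigma_i^2-A_i)^+$.
> 3. Book each non-empty claim of a working agent under the contract $(S_i,t_i)$. In mode 0, do so only with a further independent probability $\kappa$. A working agent in mode 0 or 1 pays the term subtracted in step 2 as a fee, whether booked or not.
> 4. A non-working agent gets nothing in mode 0, her best audit in mode 1, and her second value as a cash commission in mode 2. The audit probabilities sum to at most $1$, so draw the audit bookings as mutually exclusive events.
> 5. Run the lottery, observe the qualities, and pay the booked contracts and audits.
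>
> Output: the allocation and the payoffs.

Intuitively, an agent who reveals one valuable branch faces a higher fee, and the audit makes up her loss. Revealing a second branch could raise that fee again, so such an agent is offered cash instead. Each mode 2 agent more than doubles $w$ for the next one, which keeps the cash affordable.

**Example 1.** Suppose that $s$ knows agent 1, agent 1 invites 2, and agent 2 invites 3 and 4. Let the heights be $1,2,5,100$, so that $w_1=0$ and $w_2=1$. Agent 2 is critical for everyone who is rich for agent 1, so agent 1 is in mode 1. Agents 3 and 4 are rich for agent 2 and lie on different branches, so agent 2 is in mode 2. Agents 3 and 4 are in mode 0. By hiding agent 4, agent 2 would drop to mode 1 and earn at most $U_2$, which mode 2 already guarantees her.

The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 3.** *For every participant $i$:*

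*(a) $P_i(S_i)\le\tilde\mu_i(S_i)$ and $U_i\le x_i\tilde v_i(S_i)/2\le x_ih_i$.*

*(b) $\kappa U_i\le\hat U_i\le U_i/2$.*

*(c) $\tilde\mu_i(S)\le2P_i(S)+LU_i$ for every admissible $S$.*

**Lemma 4.** *The modes have the following properties.*

*(a) Suppose that $i$ withdraws some invitations. From mode 0 she stays in mode 0. From mode 1 she moves to mode 0, or stays in mode 1 with the same $H_i$. The quantity $H_i/\sigma_i^2$ does not increase.*

*(b) The commissions total at most $\delta H$.*

*(c) Fix a top agent $j$. At most $\log^*n$ working agents $i\neq j$ are in mode 2 with $\sigma_i>4B$.*

**Theorem 2.** *Fix $\rho\in(0,1)$. On either domain with $\rho$-bounded costs, the Audit Mechanism is feasible, IR, IC and WBB. It has ratio*
$$\gamma K/\beta=O\bigl(\gamma(\log m+\log^*n)\bigr),$$
*where the hidden constant is $2^{O(1/(1-\rho))}$. Under truthful reports, the requester's expected utility is at least a quarter of the expected welfare.*

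*Proof.* **Individual Rationality and Incentive Compatibility.** Condition on the coins of the agents before $i$, which fixes $P_i$. Given $r_i'$, her mode, fee and commission do not depend on the rest of her report. That part only selects an option from a fixed menu. Reporting it truthfully gives her the best option, whose value is the larger number in step 2 and is non-negative.

It remains to compare full invitation with a subset, using Lemma 4(a).

**(i)** If full invitation puts her in mode 0, every subset gives the same utility.

**(ii)** If it puts her in mode 1, a subset gives either the same utility or a mode 0 utility. The latter is at most $\kappa U_i\le\hat U_i$.

**(iii)** If it puts her in mode 2, she gets at least $U_i$. By Lemma 3(b), modes 0 and 1 give at most $U_i$. A subset that keeps her in mode 2 cannot raise her commission.

Hence the mechanism is IR and IC. If $H=0$, nothing is booked or paid, so assume $H>0$ from now on.

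**Feasibility.** Fix a top agent $j$. Every $i\ne j$ has $H_i=H$. If such an agent works, then $U_i\le h_i$ implies that $A_i+h_i$ is at least

- $\delta w_i\ge\delta H/2$ in mode 0;
- $\delta H$ in mode 1;
- $\delta H/\sigma_i^2$ in mode 2.

By Lemma 4(c), all but $\log^*n$ of these agents have $A_i+h_i\ge\delta H/(16B^2)$. By Lemma 1(c), they book a given task at most $10+\log(mB^2/\delta)$ times. The exceptions, agent $j$ and one audit bring the total to at most $K$.

**Ratio.** Every agent with $A_i\ge\delta H$ works, since her fee and commission vanish. An agent who does not work has $U_i\le\delta H/\kappa$. This is immediate in modes 0 and 2. In mode 1, we have $U_i-\delta H<\hat U_i\le U_i/2$, so $U_i<2\delta H$.

Let disjoint bundles $O_i$ maximize $V=\sum_i\tilde\mu_i(O_i)$. Then $V\ge H$, and $V\ge\mathrm{OPT}/(\gamma K)$ by (1). Apply Lemma 3(c) to the at most $m$ non-empty bundles, and then Lemma 1(b):

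$$V\le\frac H4+8m\delta H+\frac{Lm\delta H}\kappa+4\sum_{i:A_i\ge\delta H}P_i(C_i)+L\sum_{i\text{ works}}U_i.$$

By the choice of $\delta$, the first three terms total at most $V/2$. Let

$$Y=\mathbb E\sum_{i\text{ works}}x_i\tilde\mu_i(S_i).$$

The condition $A_i\ge\delta H$ does not depend on the coins, and $\mathbb E P_i(C_i)=\mathbb E[x_iP_i(S_i)]$. Taking expectations and using Lemma 3(a) gives $V/2\le(4+L/2)Y\le LY$.

A working agent's claim is booked with probability at least $\kappa$, and audits have non-negative surplus. Therefore the expected welfare satisfies

$$W\ge\kappa(1-\rho)Y\ge\beta V.$$

**Budget Balance.** The requester's expected utility is $W$ minus the agents' expected utilities. By Lemma 3(a), a working agent receives at most half of her own expected surplus. Working agents thus receive at most $W/2$ in total. Commissions total at most $\delta H$.

An agent who takes an audit has $A_i<\delta H$ and $\hat U_i\le U_i/2<\delta H$. At most one agent has $A_i<\delta H\le h_i$. Every other agent taking an audit has $h_i<\delta H$ and receives at most $x_ih_i$. By Lemma 1(d),

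$$\mathbb E\sum_{i:h_i<\delta H}x_ih_i=\mathbb E\sum_{i:h_i<\delta H,\ C_i\ne\emptyset}h_i\le34m^2\delta H.$$

Non-working agents therefore receive at most $36m^2\delta H=\beta H/4\le W/4$. The requester keeps at least $W/4$. ∎

The remaining dependence on $n$ cannot be removed, however small the fixed cost bound is. The proof is in Appendix A.6.

**Theorem 3.** *Fix $\rho\in(0,1)$. For all sufficiently large $n$, every IR, IC and WBB mechanism has ratio at least $(\log^*n)/7$. This holds even for one task, tree networks, qualities in $\{0,1\}$ and $\rho$-bounded costs.*

Both lower bounds extend to $m$ tasks by letting the other tasks affect neither quality nor cost. Thus, for fixed $m$ and $\rho$, the optimal ratio of IR, IC and WBB mechanisms with $\rho$-bounded costs is $\Theta(\log^*n)$. Taking $k=m$ shows that this statement needs no assumption on complementarities.

## 4 Conclusion

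Verification can be used to pay for invitations as well as to keep quality reports honest. With $\rho$-bounded costs, a fixed number of tasks and a budget that balances in expectation under truthful reports, it reduces the welfare loss to a factor of $\Theta(\log^*n)$.

The mechanisms rely on risk neutrality. Payoffs can be negative, and audit payments can be very large. We have not optimized constants or running time, and we do not claim to beat an auction among the requester's neighbours on every instance. It is open whether the $\log m$ term is necessary, and what can be guaranteed when tasks given to different workers depend on each other.

## A Appendix

### A.1 Proof of Lemma 1

(a) An earlier claimant $j$ of $\tau$ has $P_j(\tau)\le h_j\le A_i$.

(b) Every price of $\tau$ is at most $H/(8m)$ plus twice the highest price at which $\tau$ is claimed. If that claim is made by an agent with $A_i<\delta H$, its price is at most $2\delta H$ by (a). Otherwise it appears in the sum on the right. Add over all tasks.

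(c) After the first such claimant, every agent has $A_i\ge y/2$. The remaining claims in question have prices in $[y/(16m),z]$, and each price is at least twice the previous one. There are at most $1+\log(16mz/y)$ of them.

(d) Among these agents, those with $h_i>2A_i$ have successively doubling heights, which total at most $2z$. The others have $h_i\le2A_i\le16mP_i(C_i)$. For each task, the claim prices not exceeding $z$ total at most $2z$. These other agents therefore contribute at most $32m^2z$. ∎

### A.2 Proof of Lemma 2

(a) Set $h_i=0$, and let $j'$ attain the minimum defining $g$ under the larger invitation set. If $j'$ participates under the smaller set, she is a top agent there and her $w$-value is no larger. If she does not, all participants of the smaller profile are reachable without her. Then $w_{j'}$ is at least the smaller profile's maximum height, and hence at least its $g$.

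(b) Replacing $h_i$ by $0$ preserves the set of top agents and increases no $w$-value.

(c) A top agent with $w$-value below $H$ is critical for all other top agents, whose $w$-values then equal $H$. Such an agent must be $j$, so $Z$ contains no top agent. Replacing $h_i$ by $0$ thus preserves the top agents. Each of them lies in $T_{i'}\setminus\{i'\}$, so each has $w$-value at least $h_{i'}$. ∎

### A.3 Proof of Lemma 3

Fix $S$ and write $\mu,c,P$ for $\tilde\mu_i(S),\tilde c_i(S),P_i(S)$. If $\mu\le P$, the best contract on $S$ has value $0$. Otherwise the derivative of its value in $t$ is $(a+1)t^{a-1}[\mu-P-t(\mu+c)]$. The maximum is attained at $t=(\mu-P)/(\mu+c)$ and equals

$$\frac{t^{a+1}(\mu+c)}a=\frac{t^a(\mu-P)}a=\frac{(\mu-P)^{a+1}}{a(\mu+c)^a}.$$

(a) A selected non-empty bundle has $\mu>P$. The bound on $U_i$ follows from the first expression and $(\mu+c)/a\le(1-\rho)\mu/2\le(\mu-c)/2$.

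(b) The lower bound holds because costs are non-negative. By the third expression, removing the cost multiplies the value by at most $2^a$. Hence $\hat U_i\le\kappa2^aU_i=U_i/2$.

(c) If $\mu>2P$, then $t\ge1/4$, and the second expression is at least $\mu/L$. ∎

### A.4 Proof of Lemma 4

(a) Withdrawing invitations preserves $w_i$ and can only remove participants. This settles mode 0.

In mode 1, let $z\in T_i\setminus\{i\}$ be critical for all rich agents. If $z$ becomes unreachable, so do they. Otherwise they all remain reachable, because a simple path to a rich agent visits $i$ before $z$, and its part after $z$ uses no invitation of $i$. Deleting edges preserves criticality among the remaining participants, so the mode and $H_i$ are unchanged.

For $w>0$, the function $y/(3+\log(y/w))^2$ increases on $y\ge w$, since $3>2/\ln2$. So does its maximum with $y/n^2$. Thus $H_i/\sigma_i^2$ is non-decreasing in $H_i$, which is also clear when $w_i=0$.

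(b) Every mode 2 agent has $w_i<H/2$, so all of them lie on the critical sequence of a top agent. Let $i$ precede $i'$ among them. Some agent who is rich for $i$ lies outside $T_{i'}$, since otherwise $i$ would be in mode 1. Also $i\notin T_{i'}$. Hence

$$w_{i'}>2w_i\qquad\text{and}\qquad w_{i'}\ge h_i.\tag{4}$$

The $l$-th mode 2 agent from the end therefore has $w_i<H/2^l$. By the monotonicity in (a), her commission is at most $\delta H/\min\{n,3+l\}^2$. The total is at most $\delta H\bigl(1/n+\sum_{l\ge1}(3+l)^{-2}\bigr)\le\delta H$.

(c) Let $i,i'$ be consecutive agents of the kind being counted. Since $i$ works, (4) and $A_i\le w_i$ give

$$w_{i'}\ge(A_i+h_i)/2\ge\delta H/(2\sigma_i^2).$$

Thus $\sigma_{i'}\le B+2\log\sigma_i$. As $\sigma_{i'}>4B$, it follows that $\sigma_{i'}<\frac83\log\sigma_i$. As $\sigma_i>4B\ge32$, this implies $\sigma_{i'}/8\le\log(\sigma_i/8)$. The numbers $\sigma_i/8$ start below $n$ and stay above $1$, so there are at most $\log^*n$ of them. ∎

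### A.5 Proof of Proposition 1

We begin with facts used in both lower bounds. There is one task, and an agent of type $(\mu,c)$ delivers quality $1$ with probability $\mu$ and $0$ otherwise. We call $\mu$ her *ability*.

Consider an IR, IC and WBB mechanism with ratio $R$. Fix the network and the other, truthful, agents. Let $u(\mu,c)$ and $x(\mu,c)$ be an agent's truthful utility and hiring probability.

The utility of a fixed report is affine in the true $(\mu,c)$, so IC makes $u$ convex. Letting types $(\mu,0)$ and $(\mu,\rho\mu)$ imitate each other gives

$$\rho\mu\,x(\mu,\rho\mu)\le u(\mu,0)-u(\mu,\rho\mu)\le\rho\mu\,x(\mu,0).\tag{5}$$

If $\mu>0$ and all other participants have ability at most $\varepsilon\mu$, they contribute at most $\varepsilon\mu$ to the welfare. The ratio then forces

$$x(\mu,\rho\mu)\ge\alpha:=\frac1R-\frac\varepsilon{1-\rho}.\tag{6}$$

Finally, by IR and WBB,

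$$\text{truthful utilities are non-negative and total at most the largest ability.}\tag{7}$$

Now suppose that the mechanism is robustly WBB. Put $\varepsilon=\rho(1-\rho)/(6R)$, $b=\lfloor2R/\rho\rfloor+1$ and $D=\lceil\varepsilon^{-b}\rceil$. If $n\ge bD$, form a path from $s$ with $b$ consecutive blocks of $D$ agents. In block $l$, an independent uniformly random agent has type $(\varepsilon^{b+1-l},0)$. All others have type $(0,0)$.

Fix the other blocks, write $F=\varepsilon^{b+1-l}$, and suppose that $i$ is chosen in block $l$. Let $z_i$ be her utility when the whole block has type $(0,0)$. Let $\psi(\mu)$ be her expected payoff from reporting $(F,0)$ when her true ability is $\mu$.

She can hide the rest of the path, so (5), (6), IR and IC give $\psi(F)\ge\rho\alpha F$. IC also gives $\psi(0)\le z_i$. Since $\psi$ is affine,

$$\psi(1)=\psi(F)/F-(1/F-1)\psi(0)\ge\rho\alpha-z_i/F.$$

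If her true ability is $1$ and she reports $(F,0)$, the expected total quality is at most $x(F,0)+\varepsilon$. The others' expected payoffs are non-negative by IR. Robust WBB therefore gives $\psi(1)\le x(F,0)+\varepsilon$.

By (7), the average of $z_i/F$ over the block is at most $\varepsilon/(DF)\le\varepsilon$. So the chosen agent is hired with average probability at least $\rho\alpha-2\varepsilon\ge\rho/(2R)$. Summing over the $b$ blocks gives more than $1$, a contradiction. Hence $n<bD$, that is, $\log n=O(R\log(2R))$ for fixed $\rho$. ∎

### A.6 Proof of Theorem 3

We use convexity and (5)–(7), which do not need robust WBB. The key lemma shows that an agent who reveals many branches in succession must, on average, keep her hiring probability or be paid cash.

**Lemma 5.** *Let agent $i$ in a tree network have $J$ child subtrees. For $0\le l\le J$, let network $l$ retain only the first $l$ of them, and let $u_l,x_l$ describe her outcome there. Suppose that $0<F_1<\dots<F_{J+1}\le1$, and that all other participants of network $l$ have ability at most $\varepsilon F_{l+1}$. Then*

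$$\frac1J\sum_{l=1}^Jx_l(F_l,0)\ge\alpha-\frac1{\rho J}-\frac1{\rho J}\sum_{l=1}^J\frac{u_l(0,0)}{F_l}.$$

*Proof.* Let $\Phi_l=u_l(F_{l+1},0)/F_{l+1}$. With $\varepsilon<1$, (7) gives $\Phi_l\in[0,1]$. By (5) and (6),

$$u_l(F_{l+1},\rho F_{l+1})\le(\Phi_l-\rho\alpha)F_{l+1}.$$

Convexity along the ray $c=\rho\mu$, together with $u_l(0,0)\ge0$, gives

$$u_l(F_l,\rho F_l)\le u_l(0,0)+(\Phi_l-\rho\alpha)F_l.$$

Agent $i$ can hide subtree $l$, so $u_l(F_l,0)\ge\Phi_{l-1}F_l$. Subtracting and applying (5),

$$\rho\,x_l(F_l,0)\ge\rho\alpha+\Phi_{l-1}-\Phi_l-u_l(0,0)/F_l.$$

Sum over $l$. The $\Phi$ terms telescope to at least $-1$. ∎

Put $\varepsilon=(1-\rho)/(6R)$ and $J=\lceil6R/\rho\rceil$, so that $\alpha=5/(6R)$. For each $b\ge0$ we construct a random rooted tree $\mathcal T_b$ on a subset of $n_b$ fixed positions. Its costs are zero and its abilities lie in $[0,\Lambda_b]$. A copy *at scale $y$* has all abilities multiplied by $y$, where $0<y\le1/\Lambda_b$.

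**Claim.** *Attach a copy of $\mathcal T_b$ at scale $y$ to any node of a fixed tree network whose abilities are at most $\varepsilon y$. For any fixed naming of its positions by unused agents, the task goes to the copy with probability at least $b/(2R)$, averaged over $\mathcal T_b$.*

For $b=0$, take one agent of ability $0$, with $n_0=\Lambda_0=1$.

**Construction.** Given $\mathcal T_b$, set

$$D=\Bigl\lceil\frac{6R\Lambda_b}{\rho\varepsilon}\Bigr\rceil,\qquad\Gamma=\frac{\Lambda_b}{\varepsilon^2},\qquad\Lambda_{b+1}=\Gamma^{J^D},\qquad n_{b+1}=J^D(n_b+1).$$

We describe $\mathcal T_{b+1}$ at scale $y$.

1. Take a complete ordered $J$-ary tree with $D$ levels of internal nodes, called *relays*. Its leaves are *slots*, numbered $\ell=0,\dots,J^D-1$ from left to right. Put $y_\ell=y\Gamma^\ell$ for $0\le\ell\le J^D$.
2. Replace slot $\ell$ by an independent copy of $\mathcal T_b$ at scale $y_\ell/\varepsilon$. Its abilities are at most $y_\ell\Lambda_b/\varepsilon=\varepsilon y_{\ell+1}$.
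3. Each relay independently draws $l$ uniformly from $\{1,\dots,J\}$ and keeps only her first $l$ child subtrees. Following the last kept child from the root defines a *spine* of $D$ relays, ending at a slot $\ell^*$. Every remaining slot has index at most $\ell^*$.
4. A uniformly random spine relay is *special* and gets ability $y_{\ell^*}$. The other relays get ability $0$.

**The last slot.** Condition on everything except the copy in slot $\ell^*$. All abilities outside it are at most $y_{\ell^*}$, which is $\varepsilon$ times its scale. By induction, that copy receives the task with probability at least $b/(2R)$.

**The special relay.** Condition on the special relay being $i$, and on all randomness of the construction except her own draw $l$. Whether $i$ is on the spine depends only on her ancestors' draws, so $l$ is still uniform.

Following last kept children from each of her $J$ children leads to slots $\ell_1<\dots<\ell_J$. Put $F_l=y_{\ell_l}$ and $F_{J+1}=y_{\ell_J+1}\le1$. When she keeps $l$ children, including the case $l=0$, all other abilities are at most $\varepsilon F_{l+1}$. For $l\ge1$, her own ability in the construction is $F_l=y_{\ell^*}$. Thus Lemma 5 applies.

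Removing the conditioning, the special relay is hired with probability at least

$$\alpha-\frac1{\rho J}-\frac1{\rho D}\,\mathbb E\Bigl[\frac1{y_{\ell^*}}\sum_{i\text{ on the spine}}z_i\Bigr].$$

Here $z_i$ is $i$'s utility when all relays of step 1 have ability $0$. This is the same profile for every spine relay, so (7) gives $\sum_i z_i\le y_{\ell^*}\Lambda_b/\varepsilon$. The probability is therefore at least

$$\frac5{6R}-\frac1{6R}-\frac1{6R}=\frac1{2R}.$$

Adding the two contributions proves the Claim.

**Size.** Let $X_b=\max\{n_b,\ \Lambda_b,\ 36R^2/(\rho(1-\rho))\}$, which is at least $144$. Writing $X=X_b$, we have $J\le X$, $D\le X^3$ and $\Gamma\le X^3$. Hence $X_{b+1}\le2^{2^{X^5}}\le2^{2^{2^X}}$, and $\log^*X_{b+1}\le\log^*X_b+3$.

Take $b=\lfloor2R\rfloor+1$. If $n\ge X_b$, attach $\mathcal T_b$ at scale $1/\Lambda_b$ directly to $s$ and leave the remaining agents isolated. The Claim gives a hiring probability above $1$, which is impossible. Therefore

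$$\log^*n\le6R+3+\log^*\frac{36R^2}{\rho(1-\rho)}.$$

For fixed $\rho$ and sufficiently large $n$, this yields $R\ge(\log^*n)/7$. ∎
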